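\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Objective Excess versus Constraint Error in ADMM Type Methods: a Sharp Constant and a Doubly Exponential Limit}
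\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Lin proved that, after $K$ iterations of an ADMM type method, a weighted sum of the objective error and the constraint error is $\Omega(1/K)$ in the worst case. We study the two terms separately, measuring the objective by its signed excess $F(\x)-F^*$. The problem is $\min\{F_1(\x_1)+F_2(\x_2):\x_1=\x_2\}$ in unrestricted dimension, with convex $L$-Lipschitz $F_i$ and a known bound $B$ on the norm of a solution. The methods are deterministic, and in each iteration they make one proximal call per block with a common, adaptively chosen penalty. Suppose that the excess must be at most $\epsilon_KLB$, where $\epsilon_K$ decays faster than every power of $K$ and $\ln\ln(1/\epsilon_K)=o(\sqrt K)$. We prove that the optimal constraint error is then $(1+o(1))B/K$. This is asymptotically twice the bound achieved by a constant penalty chosen in hindsight. We also prove that no such method guarantees an excess below $(21K)^{-2^{K+3}}LB$, even if a constraint error of $B/2$ is allowed. The upper bound counts oracle calls and extends to general linear constraints, where a bound on the multiplier enters only through a $\log\log$ factor in an additive term.
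\end{abstract}

\section{Introduction}

This paper concerns the separable convex problem
\begin{equation}\label{problem}
\min_{\x=(\x_1,\x_2)} F(\x)=F_1(\x_1)+F_2(\x_2),\quad s.t.\quad \A\x=\A_1\x_1+\A_2\x_2=\bb,
\end{equation}
where each $F_i$ is closed, proper and convex. We assume that it has a solution $\x^*$ and write $F^*=F(\x^*)$. We call $F(\x)-F^*$ the \emph{objective excess} of $\x$ and $\|\A\x-\bb\|$ its \emph{constraint error}. The excess of an infeasible point may be negative. A \emph{multiplier} is a vector $\lambda^*$ such that $F(\x)+\ip{\lambda^*}{\A\x-\bb}\geq F^*$ for all $\x$. Norms are Euclidean unless indicated, and $\Prox_{\eta F}(\w)=\argmin_{\x}\eta F(\x)+\frac12\|\x-\w\|^2$. We use the stepsize $\eta$ in place of the penalty $1/\eta$.

The Alternating Direction Method of Multipliers (ADMM) reduces both errors at the rate $O(1/K)$ after averaging \cite{HeYuan,DavisYin}. Li and Lin \cite{LiLin} obtained this rate without averaging by an accelerated method, ALADMM-NE. They also showed that it is optimal, using the special case
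\begin{equation}\label{special}
\min_{\x_1,\x_2\in\mathbb R^d}F_1(\x_1)+F_2(\x_2),\quad s.t.\quad \x_1-\x_2=0.
\end{equation}
Building on Woodworth and Srebro \cite{WS}, they gave for every ADMM type method a pair of $L$-Lipschitz functions on a ball of radius $B$ such that the output $\hat\x$ satisfies
\begin{equation}\label{sumbound}
L\|\hat\x_1-\hat\x_2\|+|F(\hat\x)-F^*|\geq\frac{LB}{8(K+1)}.
\end{equation}
At the end of their Section 5 they explain that a sum is needed because a method may make one term small at the expense of the other. The bound (\ref{sumbound}) does not say what this expense is. We ask how small the objective excess can be made while the constraint error stays $O(1/K)$, and how much constraint error this costs.

Let $\mathcal P(L,B)$ be the class of problems (\ref{special}) in which $F_1,F_2$ are convex and $L$-Lipschitz on $\mathbb R^d$ and $F_1+F_2$ has a minimizer of norm at most $B$. We use the oracle of the general splitting scheme in \cite[Section 5]{LiLin}, supplemented with the function values at the proximal points, and we allow any output.

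\begin{definition}\label{model}
An \emph{ADMM type method} with $K$ iterations is a deterministic procedure of the following form. At iteration $k$ it chooses $\eta_k>0$. Then, first for $i=1$ and next for $i=2$, it chooses $\w_i^k$ and receives $\x_i^k=\Prox_{\eta_kF_i}(\w_i^k)$ and $F_i(\x_i^k)$. It may also make up to $2K$ evaluations of $F_1$ or $F_2$, at any points and times. Finally it outputs a pair $\hat\x=(\hat\x_1,\hat\x_2)$. Every choice may depend on $d,L,B,K$ and all earlier answers.

We denote by $\delta_K(\epsilon)$ the infimum of all $\delta$ such that, in every dimension, some such method guarantees $F(\hat\x)-F^*\leq\epsilon$ and $\|\hat\x_1-\hat\x_2\|\leq\delta$ on $\mathcal P(1,1)$.
\end{definition}

By rescaling, the corresponding errors on $\mathcal P(L,B)$ are $\epsilon LB$ and $\delta_K(\epsilon)B$.

Several later works refine the $O(1/K)$ theory. Ouyang and Xu \cite{OuyangXu} proved lower bounds for methods based on matrix-vector products, and Tran-Dinh and Zhu \cite{TranDinhZhu} gave further nonergodic primal-dual methods. For the KKT residual, Chen et al.\ \cite{ChenSun} found the exact minimax bound among span methods built on a linearized ADMM oracle, and Sujanani et al.\ \cite{Sujanani} gave parameter-free augmented Lagrangian methods of optimal order. These results do not give an objective excess of superpolynomially small order.

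The closest earlier methods search for the right balance between objective and constraint in an outer loop. He, Juditsky and Nemirovski \cite{HJN} treat problems like (\ref{problem}) by a sequence of differently weighted saddle point problems. Level-set methods \cite{Aravkin} find a nearly feasible point with nonpositive excess by solving subproblems over sublevel sets of the objective. In both cases the outer loop contributes a logarithmic factor to the general bound. In the related gradient oracle setting, the bounds for function-constrained problems \cite{DengLanLin} and simple bilevel problems \cite{ZhangChen} carry either a logarithmic factor or a factor depending on the multiplier. Carmon and Hinder \cite{CH22,CH24} tune the stepsize of stochastic gradient descent at a $\log\log$ cost, and study the price of unknown parameters in stochastic optimization. We know of no earlier result that determines $\delta_K(\epsilon)$ for superpolynomially small $\epsilon$, even up to a constant factor.

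\subsection{Contributions}

Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Let $\epsilon_K>0$ satisfy $K^a\epsilon_K\to0$ for every $a>0$ and $\ln\ln(1/\epsilon_K)=o(\sqrt K)$. Then
\[
\lim_{K\to\infty}K\,\delta_K(\epsilon_K)=1.
\]
\item[(b)] If $K\geq1$ and $\epsilon<(21K)^{-2^{K+3}}$, then $\delta_K(\epsilon)\geq1/2$.
\end{enumerate}
\end{theorem}

Part (a) applies, for example, to $\epsilon_K=K^{-\ln K}$, to $e^{-K}$ and to $\exp(-e^{K^{0.49}})$. All three have the same optimal constraint error to first order, and no strong convexity or error bound is assumed. Together, (a) and (b) show that the smallest excess compatible with an $O(1/K)$ constraint error is $\exp(-\exp(K^{\Theta(1)}))$. In particular, a nonpositive excess cannot be guaranteed.

The constant in (a) reflects the cost of finding the penalty. Every instance has a constant penalty that gives constraint error at most $B/(2K-2)$ with any prescribed positive excess (Proposition \ref{hindsight}). Our lower bound hides many possible scales of the objective behind the same oracle answers, and this doubles the constraint error. Our algorithm shows that the loss is no larger. Table \ref{table} lists the results.

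\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & Objective excess & Constraint error\\
\hline\hline
ALADMM-NE \cite{LiLin} & $O(1/K)$ & $O(1/K)$\\
Penalty chosen in hindsight (Prop.~\ref{hindsight}) & any $\epsilon>0$ & $1/(2K-2)$\\
Algorithm \ref{alg} & $\exp(-\exp(o(\sqrt K)))$ & $(1+o(1))/K$\\
\hline
Impossible (Prop.~\ref{single}) & $o(1/K)$ & $(1/2-c)/K$\\
Impossible (Thm.~\ref{factor2}) & $K^{-\omega(1)}$ & $(1-c)/K$\\
Impossible (Thm.~\ref{loglog}) & below $(21K)^{-2^{K+3}}$ & $1/2$\\
\hline\hline
\end{tabular}
\caption{Pairs of guarantees on $\mathcal P(1,1)$. The last three rows refer to the methods of Definition \ref{model}, with any fixed $c>0$.}\label{table}
\end{table}

\section{Review of Splitting with a Fixed Penalty}\label{review}

Our algorithm uses only one property of the classical splitting methods.

\begin{definition}\label{base}
A \emph{base step} with gain $\sigma>0$ and target $\z^*$ maps $(\z,\uu,\eta)$, where $\eta>0$, to $(\x,f,\z^+)$, where $f\geq F(\x)$, such that with $\s=\z-\z^+$ and $\rr=\sigma(\A\x-\bb)$,
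\begin{equation}\label{baseineq}
\sigma\eta(f-F^*)\leq\ip{\s}{\z-\z^*}-\ip{\uu}{\rr}-\tfrac12\left(\|\s\|^2+\|\rr\|^2\right).
\end{equation}
\end{definition}

With $\uu^+=\uu+\rr$, inequality (\ref{baseineq}) takes the familiar form
\begin{equation}\label{energy}
2\sigma\eta(f-F^*)\leq\|\z-\z^*\|^2+\|\uu\|^2-\|\z^+-\z^*\|^2-\|\uu^+\|^2.
\end{equation}

Our main base step is a short averaged run of Peaceman--Rachford splitting \cite{LionsMercier,DavisYin}. Let $Y_1(\x_1)=\A_1\x_1$ and $Y_2(\x_2)=\bb-\A_2\x_2$. Let $\mathcal S_i(\w)$ be a minimizer of $\eta F_i(\x_i)+\frac12\|Y_i(\x_i)-\w\|^2$. These are the usual ADMM subproblems, and we assume that they are solvable. Write $\y_i^l=Y_i(\x_i^l)$. Given an integer $m\geq1$, start from $\x_1^0=\mathcal S_1(\z-\uu)$ and $\q^1=\y_1^0+\uu$, and for $l=1,\dots,m$ compute
\begin{equation}\label{PR}
\x_2^l=\mathcal S_2(\q^l),\quad \p^l=2\y_2^l-\q^l,\quad \x_1^l=\mathcal S_1(\p^l),\quad \q^{l+1}=2\y_1^l-\p^l.
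\end{equation}
Return
\begin{equation}\label{PRout}
\x_1=\frac1m\left(\frac{\x_1^0+\x_1^m}{2}+\sum_{l=1}^{m-1}\x_1^l\right),\qquad \x_2=\frac1m\sum_{l=1}^m\x_2^l,\qquad \z^+=\y_1^m,
\end{equation}
and let $f$ be the sum of the same two averages of the values $F_i(\x_i^l)$. For problem (\ref{special}) we have $\mathcal S_i=\Prox_{\eta F_i}$, so this fits into $m+1$ iterations of Definition \ref{model}.

\begin{lemma}\label{baselemma}
(a) Procedure (\ref{PR})--(\ref{PRout}) is a base step with $\sigma=2m$ and $\z^*=\A_1\x_1^*$.

(b) Let $\A\neq0$ and $\sigma=1/\|\A\|$. The linearized step $\x=\Prox_{\sigma\eta F}(\z-\sigma\A^T\uu)$, $f=F(\x)$, $\z^+=\x-\sigma\A^T\rr$ is a base step with $\z^*=\x^*$.
\end{lemma}

\begin{proof}
(a) Convexity gives $f\geq F(\x)$. Let $D(\w)=\|\w-\z^*\|^2$ and $\Delta_i^l=F_i(\x_i^l)-F_i(\x_i^*)$. Note that $Y_1(\x_1^*)=Y_2(\x_2^*)=\z^*$. If $\x_i^l=\mathcal S_i(\w)$, the optimality condition gives
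\[
4\eta\Delta_i^l\leq4\ip{\w-\y_i^l}{\y_i^l-\z^*}=D(\w)-D(2\y_i^l-\w).
\]
Thus $4\eta\Delta_2^l\leq D(\q^l)-D(\p^l)$ and $4\eta\Delta_1^l\leq D(\p^l)-D(\q^{l+1})$ for $l\geq1$. Since $\q^1$ is the midpoint of $2\y_1^0-(\z-\uu)$ and $\z+\uu$, we also have
\[
2\eta\Delta_1^0\leq\tfrac12D(\z-\uu)+\tfrac12D(\z+\uu)-D(\q^1).
\]
Adding these inequalities, with weight $1/2$ on the one for $\Delta_1^m$, yields
\[
4m\eta(f-F^*)\leq\tfrac12D(\z-\uu)+\tfrac12D(\z+\uu)-\tfrac12D(\p^m)-\tfrac12D(\q^{m+1}).
\]
From $\q^{l+1}-\q^l=2(\y_1^l-\y_2^l)$ we get $\q^{m+1}-\y_1^m=\uu+2m(\A\x-\bb)=\uu^+$. Hence $\q^{m+1}=\z^++\uu^+$ and $\p^m=\z^+-\uu^+$. The parallelogram law gives (\ref{energy}).

(b) The optimality condition and $\sigma\A(\x-\x^*)=\rr$ give
\[
\sigma\eta(f-F^*)\leq\ip{\z-\x-\sigma\A^T\uu}{\x-\x^*}=\ip{\s}{\x-\x^*}-\ip{\uu+\rr}{\rr}.
\]
Substitute $\x=\z-\s+\sigma\A^T\rr$ and use $\ip{\s}{\sigma\A^T\rr}\leq\frac12(\|\s\|^2+\|\rr\|^2)$.
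\end{proof}

If the stepsize is tuned to the instance, one base step is enough.

\begin{proposition}\label{hindsight}
Let $K\geq2$ and $\epsilon>0$. For every problem in $\mathcal P(L,B)$ there is an $\eta>0$ such that (\ref{PR})--(\ref{PRout}), with $m=K-1$ and $\z=\uu=0$, gives $F(\x)-F^*\leq\epsilon$ and $\|\x_1-\x_2\|\leq B/(2K-2)$.
\end{proposition}

\begin{proof}
By (\ref{energy}), $2\sigma\eta(F(\x)-F^*)\leq B^2-\|\rr\|^2$, where $\sigma=2K-2$. If $\|\rr\|\leq B$ at $\eta=B^2/(2\sigma\epsilon)$, take this $\eta$. Otherwise, note that $\rr$ is continuous in $\eta$ and tends to $0$ as $\eta\to0$, because $\|\Prox_{\eta F_i}(\w)-\w\|\leq\eta L$. So some $\eta$ gives $\|\rr\|=B$, and then $F(\x)\leq F^*$.
\end{proof}

\section{A Method with Doubly Exponentially Small Objective Excess}\label{upper}

In this section we treat the general problem (\ref{problem}). We are given a base step and a number $B>0$ with $\|\z^*\|\leq B$. We describe the method in Section \ref{algsec}, analyze it in Section \ref{ratesec}, and discuss its cost in Section \ref{remarks}.

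\subsection{The Algorithm}\label{algsec}

Suppose that no convex combination of the points computed so far is accurate enough. Then a single vector $\lambda$ certifies this for all of them, and the appropriate stepsize is about $B/\|\lambda\|$. We keep a geometric grid of guesses $\eta_j$, and for each guess an estimate $\omega_j=(\z_j,\uu_j)$ of $(\z^*,\eta_j\lambda)$. A base step at any stepsize supplies a cutting plane for every guess. We choose the input of the base step so that these cuts are deep on average, and we reduce the weight of the guesses that are cut deeply.

Algorithm \ref{alg} gives the details. We write $(a)_+=\max\{a,0\}$ and $\dist(\omega,\emptyset)=\infty$. Projection onto primal-dual cuts comes from projective splitting \cite{ES}. The weights follow the weighted majority algorithm \cite{LW} and binary search with errors \cite{Rivest}. Returning the best convex combination of earlier points is as in \cite{HJN}.

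\begin{algorithm}[t]
\caption{Splitting with a weighted family of penalties}\label{alg}
\begin{algorithmic}
\STATE Input: a base step with gain $\sigma$; $B,\delta,\epsilon,M>0$; $0<\tau\leq1$; an integer $T$.
\STATE Set $\gamma=\sqrt{\sigma B\delta}$, $R=\sqrt2(1+\tau)B$, $H=4\gamma(\gamma+2R)$, $N=\lceil\ln(1+M\delta/\epsilon)/\ln(1+\tau)\rceil$.
\STATE For $j=1,\dots,N$, set $\eta_j=(B\delta/\epsilon)(1+\tau)^{1-j}$, $\omega_j=(\z_j,\uu_j)=0$, $W_j=1$.
\FOR{$t=1,\dots,T$}
\STATE Set $\pi_j=W_j/\sum_lW_l$. Find $\eta>0$ such that $\sum_j\pi_j\rho_j=1/2$, where $\rho_j=\eta_j/(\eta_j+\eta)$.
\STATE Set $\z=2\sum_j\pi_j\rho_j\z_j$ and $\uu=2\sum_j\pi_j(1-\rho_j)\uu_j$.
\STATE Apply the base step to $(\z,\uu,\eta)$, obtaining $\x^t,f^t,\s,\rr$.
\FOR{$j=1,\dots,N$}
\STATE Let $C_j=\{\omega:\ell_j(\omega)\leq0\}$, with $\ell_j$ given by (\ref{cut}), and $c_j=\min\{H,\dist(\omega_j,C_j)^2\}$.
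\STATE If $C_j\neq\emptyset$, project $\omega_j$ onto $C_j$ and then onto $\{\omega:\|\omega\|\leq R\}$.
\STATE Multiply $W_j$ by $1-\frac{\tau}{1+\tau}\frac{c_j}{H}$.
\ENDFOR
\ENDFOR
\STATE Find $\alpha$ in the unit simplex minimizing $\sum_t\alpha_tf^t+M\left(\|\sum_t\alpha_t\A\x^t-\bb\|-\delta\right)_+$.
\STATE Output $\hat\x=\sum_t\alpha_t\x^t$.
\end{algorithmic}
\end{algorithm}

The stepsize $\eta$ in each round exists and is unique, since $\sum_j\pi_j\rho_j$ decreases strictly and continuously from $1$ to $0$ as $\eta$ grows. The cuts are defined by the affine functions
\begin{equation}\label{cut}
\begin{aligned}
\varphi(\z')&=\ip{\s}{\z-\z'}-\ip{\uu}{\rr}-\tfrac12\left(\|\s\|^2+\|\rr\|^2\right),\qquad \psi(\uu')=\gamma^2-\ip{\uu'}{\rr},\\
\ell_j(\z',\uu')&=(1-\rho_j)\psi(\uu')-\rho_j\varphi(\z').
\end{aligned}
\end{equation}

\subsection{The Convergence Rate Analysis}\label{ratesec}

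We first show that the cuts are deep on average. Their squared depth is truncated at $H$, which has order $\gamma R$ rather than $R^2$ when $\gamma\leq R$. This is why the number of guesses will only affect an additive term.

\begin{lemma}\label{average}
In every round of Algorithm \ref{alg}, $\sum_j\pi_jc_j\geq\gamma^2$.
\end{lemma}

\begin{proof}
Here $\omega_j$ denotes the value before the update. Let $\xi^2=\|\s\|^2+\|\rr\|^2$ and $G=\gamma^2+\xi^2/2$, so that $G\geq\sqrt2\gamma\xi$. The numbers $2\pi_j\rho_j$ sum to one, and so do the numbers $2\pi_j(1-\rho_j)$. Hence $\|\z\|,\|\uu\|\leq R$, and
\begin{align}
\sum_j\pi_j\ell_j(\omega_j)&=\tfrac12\left(\psi(\uu)-\varphi(\z)\right)=\frac G2,\label{mean}\\
\sum_j\pi_j\|\nabla\ell_j\|^2&=\sum_j\pi_j\left(\rho_j^2\|\s\|^2+(1-\rho_j)^2\|\rr\|^2\right)\leq\frac{\xi^2}2\leq\frac{G^2}{4\gamma^2}.\label{grad}
\end{align}
We claim that for every $j$,
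\begin{equation}\label{each}
\ell_j(\omega_j)\leq\frac{G}{4\gamma^2}c_j+\frac{\gamma^2}{G}\|\nabla\ell_j\|^2.
\end{equation}
If $c_j<H$, then $\ell_j(\omega_j)\leq\sqrt{c_j}\,\|\nabla\ell_j\|$, and (\ref{each}) follows from the arithmetic-geometric mean inequality. If $c_j=H$, it follows from
\begin{align*}
\ell_j(\omega_j)&=(1-\rho_j)\gamma^2+\rho_j\frac{\xi^2}{2}-\ip{(1-\rho_j)\uu_j-\rho_j\uu}{\rr}-\rho_j\ip{\s}{\z-\z_j}\\
&\leq G+R\|\rr\|+2R\|\s\|\leq G+\sqrt5R\xi\leq G\left(1+\frac{2R}{\gamma}\right)=\frac{GH}{4\gamma^2}.
\end{align*}
Averaging (\ref{each}) and using (\ref{mean}) and (\ref{grad}), we obtain $\frac G2\leq\frac{G}{4\gamma^2}\sum_j\pi_jc_j+\frac G4$.
\end{proof}

Next we show that if the method fails, then the cuts of one guess have small total squared depth. Let $c_j^t$ be the value of $c_j$ in round $t$.

\begin{lemma}\label{expert}
If $F(\hat\x)-F^*+M(\|\A\hat\x-\bb\|-\delta)_+>\epsilon$, then $\sum_{t=1}^Tc_j^t\leq R^2$ for some $j$.
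\end{lemma}

\begin{proof}
We have $M(\|\vv\|-\delta)_+=\max_{\|\lambda\|\leq M}(\ip{\lambda}{\vv}-\delta\|\lambda\|)$ and $F(\hat\x)\leq\sum_t\alpha_tf^t$. So the hypothesis implies
\[
\min_{\alpha}\max_{\|\lambda\|\leq M}\ \sum_t\alpha_t\left(f^t-F^*+\ip{\lambda}{\A\x^t-\bb}\right)-\delta\|\lambda\|>\epsilon.
\]
By the minimax theorem there is a $\lambda$ with $\|\lambda\|\leq M$ and
\begin{equation}\label{separate}
f^t-F^*+\ip{\lambda}{\A\x^t-\bb}\geq\epsilon+\delta\|\lambda\|,\qquad t=1,\dots,T.
\end{equation}
Since $1\leq1+\delta\|\lambda\|/\epsilon\leq(1+\tau)^N$, some $j\in\{1,\dots,N\}$ satisfies
\[
B\delta\leq\eta_j(\epsilon+\delta\|\lambda\|)\leq(1+\tau)B\delta.
\]
Let $\omega^*=(\z^*,\eta_j\lambda)$. Then $\|\omega^*\|^2\leq B^2+(1+\tau)^2B^2\leq R^2$.

Fix a round $t$. Multiplying (\ref{separate}) by $\sigma\eta_j$ gives $\psi(\eta_j\lambda)\leq\sigma\eta_j(f^t-F^*)$, while (\ref{baseineq}) says that $\sigma\eta(f^t-F^*)\leq\varphi(\z^*)$. Therefore $\eta\psi(\eta_j\lambda)\leq\eta_j\varphi(\z^*)$, that is, $\omega^*\in C_j$. The projection onto $C_j$ thus decreases $\|\omega_j-\omega^*\|^2$ by at least $c_j^t$, and the projection onto the ball does not increase it. Its initial value is at most $R^2$.
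\end{proof}

The two lemmas give the convergence rate.

\begin{theorem}\label{rate}
Assume that $\|\z^*\|\leq B$ and
\begin{equation}\label{Tbound}
T>2(1+\tau)^3\frac{B}{\sigma\delta}+\frac8\tau\left(1+6\sqrt{\frac{B}{\sigma\delta}}\right)\ln N.
\end{equation}
Then the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{guarantee}
F(\hat\x)-F^*+M\left(\|\A\hat\x-\bb\|-\delta\right)_+\leq\epsilon.
\end{equation}
If moreover there is a multiplier with $\|\lambda^*\|\leq L$, and $M=L+(L+\epsilon/\delta)/\tau$, then
\begin{equation}\label{guarantee2}
\|\A\hat\x-\bb\|\leq(1+\tau)\delta,\qquad -(1+\tau)\delta\|\lambda^*\|\leq F(\hat\x)-F^*\leq\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that (\ref{guarantee}) fails, and take $j$ from Lemma \ref{expert}. For $0\leq a\leq1$ we have $1-\frac{\tau a}{1+\tau}\geq(1+\tau)^{-a}\geq e^{-\tau a}$. Together with Lemma \ref{average}, this shows that the final weights satisfy
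\[
\exp\left(-\frac{\tau R^2}{H}\right)\leq W_j\leq\sum_lW_l\leq N\exp\left(-\frac{\tau}{1+\tau}\frac{\gamma^2T}{H}\right).
\]
Hence $T\leq(1+\tau)R^2/\gamma^2+4(1+1/\tau)(1+2R/\gamma)\ln N$. Since $R^2/\gamma^2=2(1+\tau)^2B/(\sigma\delta)$ and $\tau\leq1$, this contradicts (\ref{Tbound}).

For the second claim, we have $F(\hat\x)-F^*\geq-\|\lambda^*\|\|\A\hat\x-\bb\|$. Inserting this into (\ref{guarantee}) gives $\|\A\hat\x-\bb\|\leq(M\delta+\epsilon)/(M-L)=(1+\tau)\delta$, and (\ref{guarantee2}) follows.
\end{proof}

With this choice of $M$ we have $1+M\delta/\epsilon=(1+1/\tau)(1+L\delta/\epsilon)$. Take the base step (\ref{PR})--(\ref{PRout}) and $\tau=1/m$. For $\delta\leq B$, Theorem \ref{rate} then gives (\ref{guarantee2}) within
\begin{equation}\label{count}
\left(1+\frac1m\right)^4\frac B\delta+O_m\left(\sqrt{\frac B\delta}\,\ln\ln\left(16+\frac{L\delta}{\epsilon}\right)\right)
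\end{equation}
iterations, each of which solves one subproblem per block. The hidden constant depends only on $m$. With the linearized step of Lemma \ref{baselemma}(b) and $B\geq\|\x^*\|$, the leading term is $2(1+\tau)^3\|\A\|B/\delta$. That version needs only proximal mappings, function values and products with $\A$ and $\A^T$, so it applies to any number of blocks.

\subsection{Remarks on the Cost and the Output}\label{remarks}

Our bounds count oracle calls. For fixed $\tau$, Algorithm \ref{alg} also updates $N=O(\ln(2+L\delta/\epsilon))$ pairs of vectors per round, and at the end it solves an explicit convex problem in $T$ variables. The number $N$ is linear in $K$ for an exponentially small excess, but superpolynomial in $K$ for a doubly exponentially small one. Also, only the upper bound on $F(\hat\x)-F^*$ is this small. The lower bound in (\ref{guarantee2}) has order $\|\lambda^*\|B/K$.

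The output is an average, and \cite{LiLin} stresses that averaging can destroy sparsity and low rank. One thresholding step gives a bound on both. Let $\A_1=\mathbf I$, let $F_1$ be the $l_1$ norm or the nuclear norm, and suppose that (\ref{guarantee2}) holds. Put $\delta'=(1+\tau)\delta$. If $\|\hat\x_1\|\leq\delta'$, replace $\hat\x_1$ by $\x_1'=0$. Otherwise replace it by $\x_1'=\Prox_{aF_1}(\hat\x_1)$, with $a>0$ chosen so that $\|\x_1'-\hat\x_1\|=\delta'$. The constraint error becomes at most $2\delta'$. If $\x_1'$ has support size or rank $k\geq1$, then the subgradient $(\hat\x_1-\x_1')/a$ has norm at least $\sqrt k$, so the objective drops by at least $\delta'\sqrt k$. Thus $-2\delta'\|\lambda^*\|\leq\epsilon-\delta'\sqrt k$. The new point has excess at most $\epsilon$ and $k\leq(2\|\lambda^*\|+\epsilon/\delta')^2$.

\section{Lower Complexity Bounds}\label{lower}

Throughout this section we fix an ADMM type method with $K\geq1$ iterations, and we take $L=B=1$ and $d\geq8K+5$. As in \cite{WS,LiLin}, an adversary introduces a new orthogonal direction at each query. Our adversary does not commit to a formula for $F_1$ and $F_2$. It keeps its answers compatible with many scales of the objective, and builds the functions at the end by convex interpolation (see \cite{THG}).

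\subsection{An Adversary with Many Scales}

We write a query as $(i,\w,\eta)$ with $\eta\geq0$, where $\eta=0$ stands for an evaluation of $F_i$. An answer is a triple $(\x,\g,f)$ with $\x+\eta\g=\w$, of which the method sees $\x$ and $f$. It is correct if $F_i(\x)=f$ and $\g\in\partial F_i(\x)$. After the method stops, we append evaluations of $F_1$ at $\hat\x_1$ and of $F_2$ at $\hat\x_2$. There are then at most $4K+2\leq6K$ queries.

The parameters of the adversary are $0<\theta\leq1/(24K)$, $h_0>0$, and \emph{scales}
\[
\frac{h_0}{\sqrt{7K}}=\Gamma_1>\Gamma_2>\dots>\Gamma_N>0.
\]
It may discard scales at any time, provided that one remains. For each remaining $j$ it keeps two vectors $\z_j$ and $\vv_j$, initially zero. Let $n_i$ count the answered queries to $F_i$. With each $F_i$ we associate affine functions, called \emph{planes}, and elements of $\mathbb R^d\times\mathbb R$, called \emph{points}. They are of two kinds.
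\begin{itemize}
\item Each past answer $(\x,\g,f)$ for $F_i$ gives a \emph{recorded} plane $f+\ip{\g}{\cdot-\x}$ and a \emph{recorded} point $(\x,f)$.
\item Each remaining scale $j$ gives a \emph{candidate} point $(\z_j,\theta n_i\Gamma_j)$ and a \emph{candidate} plane $P_{i,j}$, where
\[
P_{1,j}(\x)=\Gamma_j\left(1-\theta n_1-\ip{\vv_j}{\x}\right),\qquad P_{2,j}(\x)=\Gamma_j\left(-\theta n_2+\ip{\vv_j}{\x}\right).
\]
\end{itemize}
The adversary maintains the following property, which is vacuous at the start.
\begin{quote}
(C) For $i=1,2$, every plane $P$ and every point $(\y,\phi)$ of $F_i$ satisfy $P(\y)\leq\phi$, unless both are candidates.
\end{quote}

On receiving $(i,\w,\eta)$, the adversary picks a length $h\geq h_0$. It uses $h_0$ for evaluations, and one common length $h_k$ for both proximal queries of iteration $k\geq1$. We call the scale $j$
\[
\text{\emph{small} if }\ \eta\Gamma_j\leq\theta h^2,\qquad\text{\emph{large} if }\ \eta\Gamma_j\geq5h^2/\theta.
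\]
The adversary takes a unit vector $\e$ orthogonal to $\w$, to all earlier query points and to all earlier directions $\e$. It increases $n_i$ by one and sets
\begin{equation}\label{update}
\z_j\leftarrow\z_j+h\e\ \text{ unless $j$ is large},\qquad
\vv_j\leftarrow\vv_j+(-1)^{i+1}\e/h\ \text{ unless $j$ is small}.
\end{equation}
The vector $\z_j$ will determine the solution, and $\vv_j$ will certify the constraint error, so the adversary wants both to be short. In (\ref{update}), a scale that is far from $h^2/\eta$ lengthens only one of them.

In an evaluation all scales are small, so no product $\ip{\vv_j}{\z_l}$ changes. The first proximal query of an iteration raises each product by $0$ or $1$. The second lowers it by the same amount, because it has the same $\eta$ and $h$. Hence these products always lie in $\{0,1\}$ and vanish after each iteration. In particular, at all times,
\begin{equation}\label{violation}
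P_{i,j}(\z_l)-\theta n_i\Gamma_l\leq\Gamma_j.
\end{equation}

\begin{lemma}\label{answer}
Each query has an answer that preserves (C) and has the form $\g=\g_0-(t/h)\e$. Here $0\leq t\leq\Gamma_1$, and $\g_0$ is a convex combination of the slopes of the planes of $F_i$ before the update.
\end{lemma}

\begin{proof}
By induction, all slopes before the update lie in the span of the earlier directions. The locations of all points lie in the span of the earlier directions and query points. So they are all orthogonal to $\e$. Increasing $n_i$ only lowers candidate planes and raises candidate points. Therefore the update preserves (C) for the existing records of both functions.

Let $P_a$ and $(\y_b,\phi_b)$ enumerate the planes and points of $F_i$ before the update, and use primes for their updated versions. Let $\mathcal G$ be the compact convex set of vectors $\g$ of the stated form. With $\x=\w-\eta\g$, define
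\[
\Psi_{ab}(\g)=P_a'(\x)+\ip{\g}{\y_b'-\x}-\phi_b'.
\]
It suffices to find $\g\in\mathcal G$ with $\Psi_{ab}(\g)\leq0$ for all $a,b$. Indeed, we then answer $f=\max_aP_a'(\x)$. The new point lies on or above all planes, and the new plane lies on or below all points.

Each $\Psi_{ab}$ is convex in $\g$, as its quadratic part is $\eta\|\g\|^2$. By the minimax theorem, it is enough to find, for each probability distribution on the pairs $(a,b)$, some $\g\in\mathcal G$ with $\mathbb E\Psi_{ab}(\g)\leq0$. Since $\Psi_{ab}$ is a function of $a$ plus a function of $b$, we may take $a$ and $b$ independent. Let $\mu_j$ and $\nu_j$ be the probabilities of the $j$-th candidate plane and candidate point, and put
\[
X=\sum_{j\text{ not small}}\mu_j\Gamma_j,\quad Y=\sum_{j\text{ small}}\mu_j\Gamma_j,\quad
\nu'=\sum_{j\text{ not large}}\nu_j,\quad \nu''=\sum_{j\text{ large}}\nu_j,\quad \zeta=\frac{\eta}{h^2}.
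\]
Then $X+Y\leq\Gamma_1$ and $\zeta Y\leq\theta$. Let $\bar P=\mathbb EP_a$ and $(\bar\y,\bar\phi)=\mathbb E(\y_b,\phi_b)$. By (C) and (\ref{violation}),
\[
\bar P(\bar\y)-\bar\phi\leq(X+Y)(\nu'+\nu'').
\]
Take $\g_0=\nabla\bar P$ and $\g=\g_0-(t/h)\e$. Then $\ip{\e}{\x}=\eta t/h$, so
\begin{align*}
\mathbb EP_a'(\x)&=\bar P(\x)-\theta(X+Y)-\zeta tX,\\
\mathbb E\ip{\g}{\y_b'-\x}&=\ip{\g_0}{\bar\y-\x}-t\nu'+\zeta t^2,\\
\mathbb E\phi_b'&=\bar\phi+\theta\textstyle\sum_j\nu_j\Gamma_j.
\end{align*}
Consequently
\[
\mathbb E\Psi_{ab}(\g)\leq(X+Y)(\nu'+\nu''-\theta)-t\nu'+\zeta t(t-X)-\theta\sum_j\nu_j\Gamma_j.
\]

If $\zeta X\leq4$, take $t=X+Y$. The right side equals $(X+Y)(\nu''-\theta+\zeta Y)-\theta\sum_j\nu_j\Gamma_j$, which is at most $\sum_{j\text{ large}}\nu_j(X+Y-\theta\Gamma_j)$. This is nonpositive, because $\zeta(X+Y)\leq5\leq\zeta\theta\Gamma_j$ for every large $j$.

If $\zeta X>4$, take $t=X/2$. The right side is at most $(1-\theta)(X+Y)-\zeta X^2/4\leq Y-\theta X$. This is nonpositive, because $\zeta Y\leq\theta\leq\theta\zeta X$.
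\end{proof}

For a scale $j$ that remains at the end, define its two costs by summing over the iterations:
\[
Z_j=\sum_{k:\ j\text{ not large}}2h_k^2,\qquad V_j=\sum_{k:\ j\text{ not small}}\frac{2}{h_k^2}.
\]

\begin{proposition}\label{realize}
For every remaining scale $j$ there are convex $1$-Lipschitz functions $F_1,F_2$ on $\mathbb R^d$ for which all answers are correct, $F_1+F_2$ has a minimizer $\z$ with $\|\z\|^2\leq Z_j+5Kh_0^2$, and
\begin{equation}\label{excess}
F(\hat\x)-F^*\geq\Gamma_j\left(1-12K\theta-\sqrt{V_j}\,\|\hat\x_1-\hat\x_2\|\right).
\end{equation}
\end{proposition}

\begin{proof}
Take one more unit vector $\e$ orthogonal to all query points and directions. This is possible since $d\geq2(4K+2)+1$. Let $\z=\z_j+h_0\e$ and $\vv=\vv_j+\e/(2h_0)$, so that $\ip{\vv}{\z}=1/2$. There are at most $2K+2$ evaluations, so $\|\z\|^2\leq Z_j+(2K+3)h_0^2\leq Z_j+5Kh_0^2$. Define
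\[
P_1^*(\x)=\Gamma_j\left(\theta n_1-\ip{\vv}{\x-\z}\right),\qquad P_2^*(\x)=\Gamma_j\left(\theta n_2+\ip{\vv}{\x-\z}\right),
\]
and let $F_i$ be the maximum of $P_i^*$ and the recorded planes of $F_i$.

At a recorded point $(\x,f)$ of $F_i$ we have
\[
P_i^*(\x)=P_{i,j}(\x)+\Gamma_j\left(2\theta n_i-\tfrac12\right)\leq f,
\]
by (C) and $\theta n_i\leq1/4$. The recorded planes are also at most $f$ there, and the plane of that answer equals $f$. Hence all answers are correct, and the method run on $F_1,F_2$ outputs $\hat\x$.

By (\ref{update}) and Lemma \ref{answer}, each query increases the largest squared norm of a slope by at most $\Gamma_1^2/h_0^2=1/(7K)$. The same is true of the passage from $\vv_j$ to $\vv$. There are at most $6K+1$ such increases and the initial slopes are zero, so $F_1$ and $F_2$ are $1$-Lipschitz.

Each recorded plane of $F_i$ takes the same value at $\z$ as at $\z_j$, which by (C) is at most $\theta n_i\Gamma_j=P_i^*(\z)$. Thus $F_i(\z)=P_i^*(\z)$. Since $P_1^*+P_2^*$ is constant, $\z$ minimizes $F_1+F_2$ and $F^*=\theta(n_1+n_2)\Gamma_j$. Finally, $\hat\x_1$ and $\hat\x_2$ were evaluated, so (C) gives
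\[
F(\hat\x)\geq P_{1,j}(\hat\x_1)+P_{2,j}(\hat\x_2)=\Gamma_j\left(1-\theta(n_1+n_2)-\ip{\vv_j}{\hat\x_1-\hat\x_2}\right).
\]
Now (\ref{excess}) follows from $\|\vv_j\|^2=V_j$ and $n_1+n_2\leq6K$.
\end{proof}

\subsection{The Sharp Constant}

A single scale yields the constant $1/2$ that appears in Proposition \ref{hindsight}.

\begin{proposition}\label{single}
Let $p\geq2$. For every ADMM type method with $K$ iterations in dimension $d\geq8K+5$, there is a problem in $\mathcal P(1,1)$ on which $\|\hat\x_1-\hat\x_2\|>(1-2/p)/(2K)$ or $F(\hat\x)-F^*\geq1/(12p^{3/2}K)$.
\end{proposition}

\begin{proof}
Take $N=1$, $\theta=1/(24pK)$, $h_0^2=1/(5pK)$, and $h_k^2=(1-1/p)/(2K)$ for $k\geq1$. Then $Z_1+5Kh_0^2\leq1$ and $V_1\leq4K^2/(1-1/p)$. If $\|\hat\x_1-\hat\x_2\|\leq(1-2/p)/(2K)$, then $\sqrt{V_1}\|\hat\x_1-\hat\x_2\|\leq1-1/p$. By (\ref{excess}) the excess is at least $\Gamma_1/(2p)$, where $\Gamma_1=1/(\sqrt{35p}\,K)$.
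\end{proof}

With many scales, the adversary can arrange that one of them pays only one of its two costs in almost every iteration. The method influences which cost is paid, so the adversary has to rebalance $h$ from time to time.

\begin{theorem}\label{factor2}
For every integer $p\geq7$ there is a $c_p>0$ with the following property. For every ADMM type method with $K\geq p^3$ iterations in dimension $d\geq8K+5$, there is a problem in $\mathcal P(1,1)$ on which
\[
\|\hat\x_1-\hat\x_2\|>\frac{1-6/p}{K}\qquad\text{or}\qquad F(\hat\x)-F^*\geq c_pK^{-2N},\quad\text{where }N=p^{p^2}.
\]
\end{theorem}

\begin{proof}
Use $N$ scales with
\[
\theta=\frac1{24pK},\qquad h_0^2=\frac{2^{-p^2}}{5K},\qquad \Gamma_{j+1}=\frac{\theta^2}{5}\Gamma_j.
\]
Divide the iterations into $p^2$ consecutive phases, each of length at most $n=\lceil K/p^2\rceil$. Let $\bar n=(1+1/p)n$ and $S_0=(p+1)^2\bar n$. Since $K\geq p^3$,
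\begin{equation}\label{S0}
S_0\leq(1+1/p)^3(K+p^2)\leq(1+1/p)^4K\leq2K.
\end{equation}
The adversary keeps two budgets, initially $Z=1-1/p$ and $V=S_0^2/(1-1/p)$. Write $S=\sqrt{ZV}$. During a phase it uses the length given by $h^2=Z/S$, so that $1/h^2=V/S$. We check below that the budgets stay positive and that $h\geq h_0$.

At the start of a phase, split the remaining scales into $p$ equal groups of consecutive indices. For each group, let $k_1$ count the iterations of the phase in which the group contains a scale that is not large. Let $k_2$ count those in which it contains a scale that is not small. In any iteration, at most one group is counted in both ways. Otherwise there would be $j<l$ with $\eta\Gamma_j<5h^2/\theta$ and $\eta\Gamma_l>\theta h^2$, contrary to $\Gamma_l\leq\theta^2\Gamma_j/5$. Hence the sum of $k_1+k_2$ over the groups is at most $(p+1)n$, and some group has $k_1+k_2\leq\bar n$.

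At the end of the phase the adversary keeps only this group. The two costs of each of its scales have grown by at most $2k_1h^2$ and $2k_2/h^2$. The adversary subtracts these amounts from the budgets:
\[
Z\leftarrow Z\left(1-\frac{2k_1}{S}\right),\qquad V\leftarrow V\left(1-\frac{2k_2}{S}\right).
\]
Suppose that $S\geq(p+1)\bar n$ at the start of the phase. Then both factors lie in $[1/2,1]$, and the new value $S'$ satisfies
\[
S'^2=(S-2k_1)(S-2k_2)\geq(S-\bar n)^2-\bar n^2.
\]
It follows that
\[
S'\geq S-\bar n-\frac{\bar n^2}{S-\bar n}\geq S-\left(1+\frac1p\right)\bar n.
\]
Since $S_0-p^2(1+1/p)\bar n=(p+1)\bar n$, induction shows that $S\geq(p+1)\bar n$ throughout. So the budgets stay positive. Moreover $Z\geq2^{-p^2}(1-1/p)$ and $S\leq2K$ throughout, which gives $h\geq h_0$.

After $p^2$ phases one scale $j$ remains, and its costs are at most the initial budgets. Thus $Z_j+5Kh_0^2\leq1-1/p+2^{-p^2}\leq1$, and Proposition \ref{realize} gives a problem in $\mathcal P(1,1)$. If $\|\hat\x_1-\hat\x_2\|\leq(1-6/p)/K$, then by (\ref{S0}) and $1-6/p\leq(1-1/p)^6$,
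\[
\sqrt{V_j}\,\|\hat\x_1-\hat\x_2\|\leq\frac{(1+1/p)^4(1-1/p)^6}{\sqrt{1-1/p}}\leq1-\frac1p.
\]
By (\ref{excess}) the excess is then at least $\Gamma_N/(2p)$. This equals $K^{1-2N}$ times a positive constant depending only on $p$.
\end{proof}

We can now prove the first part of the main result.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $p\geq7$ and let $N=p^{p^2}$. For large $K$ we have $\epsilon_K<c_pK^{-2N}$, so Theorem \ref{factor2} gives $K\delta_K(\epsilon_K)\geq1-6/p$.

Conversely, every problem in $\mathcal P(1,1)$ has a multiplier of norm at most $1$, namely any element of $\partial F_2(\x_2^*)\cap(-\partial F_1(\x_1^*))$. Fix $m$ and run Algorithm \ref{alg} with the base step (\ref{PR})--(\ref{PRout}), $\tau=1/m$, $\epsilon=\epsilon_K$, $\delta=(1+1/m)^5/K$, and $M$ as in Theorem \ref{rate}. By (\ref{count}) it needs at most $K/(1+1/m)+o(K)$ iterations, which is at most $K$ for large $K$. By (\ref{guarantee2}), $K\delta_K(\epsilon_K)\leq(1+1/m)^6$. Since $p$ and $m$ are arbitrary, the limit is $1$.
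\end{proof}

\subsection{The Doubly Exponential Limit}

With exponentially many scales, the adversary can discard half of them in each iteration and keep both costs bounded. The next theorem proves Theorem \ref{main}(b).

\begin{theorem}\label{loglog}
For every ADMM type method with $K\geq1$ iterations in dimension $d\geq8K+5$, there is a problem in $\mathcal P(1,1)$ on which $\|\hat\x_1-\hat\x_2\|>1/2$ or $F(\hat\x)-F^*\geq(21K)^{-2^{K+3}}$.
\end{theorem}

\begin{proof}
Take $\theta=1/(48K)$, $h_0^2=1/(7K)$, $N=2^{K+1}-1$ and $\Gamma_{j+1}=(21K)^{-4}\Gamma_j$. Then $\Gamma_1=1/(7K)$. Once the method has chosen $\eta_k$, consider two sets of remaining scales: those that are small for $h^2=h_0^2$, and those that are large for $h^2=2K$. A scale in neither set satisfies
\[
\theta h_0^2<\eta_k\Gamma_j<10K/\theta.
\]
The ratio of these endpoints is $161280K^4<(21K)^4$, so there is at most one such scale. The adversary keeps the bigger of the two sets and uses the corresponding length as $h_k$. After $k$ iterations at least $2^{K+1-k}-1$ scales remain, so some scale $j$ remains at the end.

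In each iteration, either $Z_j$ grows by $2h_0^2$ and $V_j$ is unchanged, or $V_j$ grows by $1/K$ and $Z_j$ is unchanged. Hence $Z_j+5Kh_0^2\leq1$ and $V_j\leq1$. Proposition \ref{realize} gives a problem in $\mathcal P(1,1)$. If $\|\hat\x_1-\hat\x_2\|\leq1/2$, then by (\ref{excess}) its excess is at least
\[
\frac{\Gamma_N}{4}=\frac{(21K)^{8-2^{K+3}}}{28K}\geq(21K)^{-2^{K+3}}.\qedhere
\]
\end{proof}

\section{Conclusions}

For deterministic ADMM type methods on $\mathcal P(L,B)$, the signed objective excess can be made doubly exponentially small while the constraint error remains $O(B/K)$, and no faster type of decay is possible. When the required relative excess $\epsilon_K$ is superpolynomially small and $\ln\ln(1/\epsilon_K)=o(\sqrt K)$, the optimal constraint error is $(1+o(1))B/K$. This is twice the bound available with a penalty chosen in hindsight.

Three questions remain open. Our bounds locate the largest attainable value of $\ln\ln(1/\epsilon_K)$ only between the orders $\sqrt K$ and $K$. For $\epsilon_K=K^{-a}$ with $a>1$, they place the optimal constant in $[1/2,1]$ and show that it tends to $1$ as $a\to\infty$, but they do not determine it for fixed $a$. Finally, the proof of the sharp constant uses determinism and the common penalty within an iteration, both of which are part of the scheme in \cite{LiLin}. We do not know whether the constant changes without them.

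\end{document}
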